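# When Does the Prior Hurt? Sharp In-Distribution Bounds for Neural-ESO at High Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural-ESO adds a Lipschitz-bounded prior to an extended state observer (ESO) and trains it on the estimates of a plain ESO. We ask whether the result can track worse than the plain ESO on its own training distribution. We assume a noise-free, state-dependent Lipschitz disturbance, one scalar prior per axis without the delayed control input, and ideal training over the Lipschitz ball. We let the observer bandwidth, and then the controller bandwidth, tend to infinity, and call the worst-case ratio of RMS tracking errors the *harm factor* $H$. For a monotone landing with altitude as the input, we compute $H$ exactly. It equals one if and only if the speed is a concave function of time, and it is unbounded over landings. For flights with a uniform isotropic velocity second moment and a smooth positive occupation density on a convex domain, $H=1$ if and only if the density is log-concave. If that density is within a factor $\kappa$ of a smooth log-concave one, then $H\le2\kappa^{3/4}$ in every dimension, and the exponent is optimal. For Gaussian flights, whitening the inputs gives $H=1$, and any input covariance that is not a multiple of the identity allows unbounded harm.

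**Index Terms.** Learning-based control, extended state observer, Lipschitz regression, needle decomposition.

## I. INTRODUCTION

A learned disturbance model is expected to help a controller, at least under the conditions in which it was trained. In quadrotor landing, for example, ground effect is a repeatable function of the state, and a Lipschitz-bounded network can learn to cancel it [2]. The Neural-ESO of Zhang et al. [1] trains such a network on the estimates of a conventional ESO [3], [4] and keeps the ESO running to remove the residual.

The Lipschitz bound $L_N$ is the design parameter of that scheme, and its two extremes are clear. At $L_N=0$ the prior is constant and one recovers the plain ESO. For large $L_N$ the prior can represent the disturbance exactly. It is tempting to assume that intermediate values give intermediate performance. However, the network is fitted to the *values* of the disturbance, whereas the observer error is driven by the *time derivative* of the residual. Tables I and III of [1] report a nominal error of 2.73 cm at $L_N=0.2$, against 1.84 cm for the plain ESO. With five trials and standard deviations near 2 cm, this is inconclusive, but it raises the question.

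Existing analyses of learned priors do not settle it. The bound in [1, Lemma 1] increases with $L_N$ and does not use the fact that the prior was trained. Lippi [5] studies the bias caused by noise in closed-loop data, and Bach [6] studies model corrections learned from the increments of a filter. The effect examined here needs neither noise nor distribution shift.

A second line of work concerns the regularity of projections onto convex sets, going back to Brezis and Stampacchia [7]. Ouhabaz [8] characterized invariance of a convex set under a semigroup by a sign condition on the projection. Von Renesse and Sturm [9] showed that heat flow preserves Lipschitz constants exactly under nonnegative curvature. The projection inequalities behind Theorems 2(i) and 3(i) below can also be obtained by these ideas. They give no bound once invariance fails. To our knowledge, the exact formula of Theorem 1 and the sharp exponent of Theorem 2 are new, also as statements about Lipschitz regression.

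We consider three research questions. *RQ1:* Can the trained system be worse than its teacher in distribution? *RQ2:* On which flights is this impossible? *RQ3:* How large can the loss be on the others? Under the assumptions of Section II, and in the high-bandwidth limit, our contributions are as follows.

1. We reduce the closed-loop comparison, including data collection and deployment, to the stability of a projection in a derivative seminorm.
2. We compute the worst-case loss exactly for every monotone landing with altitude as the input.
3. For isotropic flights we prove a dimension-free bound with optimal exponent. For Gaussian flights we identify the input normalization that excludes harm.

Section II fixes the model. Section III introduces the harm factor, and Section IV evaluates it. Section V gives closed-form examples, and Section VI concludes.

## II. PRELIMINARIES

### A. Closed-Loop Error Dynamics

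The plant is $\ddot q=F+Bu+f(z)$, with $F$ and the invertible matrix $B$ known. The network input is
$$z=\Lambda[q^\top,\dot q^\top]^\top\in\mathbb R^d,$$
where the fixed matrix $\Lambda$ selects and scales features. The observer and controller are those of [1], with all observer poles at $-\omega_o$ and all controller poles at $-\omega_c$.

For a prior $h$, put $\Delta f(t)=(f-h)(z(t))$. Let $\tilde f$ be the error in the estimate of the total disturbance, and let $e=q^\star-q$. From zero initial errors, the error equations of [1, Sec. IV] give
$$
\tilde f=\frac1{\omega_o}\,\Phi\!\Big(\frac s{\omega_o}\Big)\dot{\Delta f},\qquad
e=-G(s)\tilde f,\qquad
z=z^\star-\Lambda\begin{bmatrix}e\\ \dot e\end{bmatrix}, \tag{1}
$$
where $z^\star$ is the input along the reference and
$$\Phi(\zeta)=\sum_{j=1}^3(1+\zeta)^{-j},\qquad G(s)=(s+\omega_c)^{-2}.$$
The plain ESO is the case $h=0$.

### B. Flights and Training

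A flight lasts for $t\in[0,T]$, and its reference may be deterministic or random. For a signal $x$, write $\|x\|^2=\mathbb E\,T^{-1}\int_0^T|x|^2dt$. Let $K_L$ be the set of $L$-Lipschitz functions $\mathbb R^d\to\mathbb R$.

**Assumption 1.** The reference has the same law in training and deployment. The path $z^\star$ is absolutely continuous, with $\|z^\star\|<\infty$ and $0<\|\dot z^\star\|<\infty$.

**Assumption 2.** The disturbance is a Lipschitz function of $z$, and measurements are exact. Every flight starts with zero tracking and observer errors.

**Assumption 3.** Each axis has its own prior $h\in K_{L_N}$, trained on flights with the plain ESO. The loss is $\|y-h(z)\|^2$, where $y=f(z)-\tilde f$ is the ESO estimate on that axis. The loss of $h$ exceeds the infimum over $K_{L_N}$ by an amount that vanishes as $\omega_o\to\infty$.

*Remark 1.* Assumption 3 is the training problem of [1] with unlimited data and capacity. Spectral normalization of a ReLU network reaches only part of $K_{L_N}$ [10], and we do not model that restriction. We also omit the delayed control input used in [1].

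## III. THE HARM FACTOR

### A. Reduction to a Projection

We examine one axis, so $f$ is scalar except in the closed-loop estimates below. The *occupation measure* $\mu$ is the law of $z^\star(t)$ at a uniformly random time. For Lipschitz $g$, define
$$\|g\|_D=\Big\|\tfrac{d}{dt}\,g(z^\star)\Big\|,$$
and let $\langle\cdot,\cdot\rangle_D$ be the associated bilinear form. Lipschitz functions that agree $\mu$-a.e. agree along almost every path, so $\|g\|_D$ depends only on the class of $g$ in $L^2(\mu)$.

The set $K_L$ is convex, and it is closed in $L^2(\mu)$ by the Arzelà–Ascoli theorem. Let $\Pi_L$ be the projection onto it. For $h\in K_L$ and $r=f-h$, we have $h=\Pi_Lf$ if and only if
$$\int rg\,d\mu\le\int rh\,d\mu\qquad\text{for all }g\in K_L. \tag{2}$$
In particular $\int r\,d\mu=0$. We call such an $(h,r)$, with $r$ Lipschitz, a *projection pair*.

**Proposition 1.** *Let Assumptions 1–3 hold, and let $\|f\|_D>0$. The tracking errors $e^{\rm N}$ of Neural-ESO and $e^{\rm E}$ of the plain ESO on this axis satisfy*
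$$\lim_{\omega_c\to\infty}\ \lim_{\omega_o\to\infty}\frac{\|e^{\rm N}\|}{\|e^{\rm E}\|}=\frac{\|f-\Pi_{L_N}f\|_D}{\|f\|_D}. \tag{3}$$

*Proof.* Fix $\omega_c$. Constants $C$ do not depend on $\omega_o$ or on the priors in $K_{L_N}$.

**1. A priori bound.** On the imaginary axis, $|\Phi|\le3$, and $G$, $sG$, $s^2G$ are bounded. Hence (1) gives
$$\|\tilde f\|+\|z-z^\star\|+\|\dot z-\dot z^\star\|\le C\|\dot{\Delta f}\|/\omega_o .$$
Also $\|\dot{\Delta f}\|\le C\|\dot z\|$. Both estimates hold on each path, where all terms are finite. For large $\omega_o$ they combine to give $\|\dot{\Delta f}\|\le C\|\dot z^\star\|$. Thus $\|\tilde f\|\to0$ and $\|z-z^\star\|\to0$.

**2. Training.** Apply Step 1 with $h=0$. The training inputs tend to $z^\star$ and the labels to $f(z^\star)$. So the square root of the loss differs from $\|f-h\|_{L^2(\mu)}$ by $o(1)$, uniformly over $h\in K_{L_N}$. By (2),
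$$\|h-\Pi_{L_N}f\|^2_{L^2(\mu)}\le\|f-h\|^2_{L^2(\mu)}-\|f-\Pi_{L_N}f\|^2_{L^2(\mu)}.$$
The trained prior therefore tends to $\Pi_{L_N}f$ in $L^2(\mu)$.

**3. Deployment.** Put $r=f-\Pi_{L_N}f$ and $w=\Delta f-r(z^\star)$. By Steps 1 and 2, $\|w\|\to0$ and $\|\dot w\|$ stays bounded. Hence
$$\mathbb E|w(0)|^2\le\|w\|^2+2T\|w\|\|\dot w\|\to0,$$
and so $G\dot w=(sG)w-w(0)\,t\exp(-\omega_ct)\to0$.

On the imaginary axis $|\Phi(\zeta)-3|\le6|\zeta|$. Thus $G(s)(\Phi(s/\omega_o)-3)$ has gain $O(1/\omega_o)$, and
$$\omega_oe^{\rm N}\to-3\,G\,\tfrac d{dt}r(z^\star).$$
The same argument applies to $e^{\rm E}$, with $f$ in place of $r$. Finally, $\omega_c^2G$ tends strongly to the identity on $L^2$ as $\omega_c\to\infty$. ∎

The **harm factor** of the flight is the worst value of (3):
$$H=\sup\left\{\frac{\|f-\Pi_Lf\|_D}{\|f\|_D}:\ f\text{ Lipschitz},\ \|f\|_D>0,\ L>0\right\}.$$
If $H=1$, the prior never hurts in the limit (3), whatever $f$ and $L_N$ are. If $H>1$, it hurts for some $f$ and $L_N$ at finite, sufficiently large bandwidths. We do not claim that the convergence in (3) is uniform in $f$.

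### B. Two Lemmas

The first lemma is a nonlinear analogue of the identity $\|P\|=\|I-P\|$ for oblique projections [11].

**Lemma 1.** *We have*
$$H=\sup_f\frac{\|\Pi_1f\|_D}{\|f\|_D}\ge1,$$
*where the supremum is over Lipschitz $f$ with $\|f\|_D>0$. The value is unchanged if $\Pi_1$ is replaced by any $\Pi_L$. Moreover, $H=1$ if and only if $\langle h,r\rangle_D\ge0$ for every projection pair.*

*Proof.* Let $(h,r)$ be a pair with bound $L$. By (2), $(ah,br)$ is a pair with bound $aL$ for all $a,b>0$. In particular the value of $L$ is immaterial.

Suppose both seminorms are nonzero, and let $c$ be the cosine of the angle between $h$ and $r$ in $\langle\cdot,\cdot\rangle_D$. Minimizing a quadratic gives
$$\sup_{a,b>0}\frac{\|br\|_D}{\|ah+br\|_D}=\sup_{a,b>0}\frac{\|ah\|_D}{\|ah+br\|_D}=\big(1-\min(c,0)^2\big)^{-1/2}.$$
If one seminorm vanishes, both ratios are at most one. Both suprema in the statement are at least one: let $L\to0$ in the definition of $H$, and take $f\in K_1$ in the other. All claims follow. ∎

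Next, let $\lambda$ be a measure of finite mass $M$ with a positive density on an open interval $I$. Let $P$ be its distribution function. Call $k$ *admissible* if $k=\varphi\circ P$ with $\varphi$ nonnegative and concave on $(0,M)$. The basic examples are the *tents*
$$k_t(x)=P(\min(x,t))\,\big(M-P(\max(x,t))\big)/M .$$

**Lemma 2.** *Let $r$ be locally absolutely continuous and $\lambda$-integrable, with $\int r\,d\lambda=0$. Put $\sigma(t)=\int_{x>t}r\,d\lambda$. Then*
$$\sigma(t)=\int_Ik_t\,r'\,dx \tag{4}$$
*whenever $k_tr'$ is integrable. If $\sigma\ge0$, then $\int_Ikr'\,dx\ge0$ for every admissible $k$ such that $kr'$ is integrable.*

*Proof.* We have $M\sigma(t)=\iint_{y<t<x}(r(x)-r(y))\,d\lambda(x)d\lambda(y)$. Writing the difference as an integral of $r'$ and applying Fubini's theorem gives (4). This is a case of Hoeffding's covariance identity.

Interpolate $\varphi$ linearly between finitely many interior nodes, with value zero at $0$ and $M$. The interpolant is a nonnegative combination of tents and lies below $\varphi$. It converges pointwise to $\varphi$ as the nodes become dense. Now use (4) and dominated convergence. ∎

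## IV. SHARP BOUNDS ON THE HARM FACTOR

### A. Landing

Let the only input be altitude. Let the reference be a deterministic monotone descent whose speed $v$ is continuous on $[0,T]$ and positive on $(0,T)$.

For an interval $I\subset[0,T]$, write $\|\cdot\|_I$ for the norm of $L^2(I)$. Let $v_I$ be the projection of $v$ onto the closed convex cone $\mathcal C_I\subset L^2(I)$ of nonnegative concave functions of time. Thus
$$\int_Ik\,(v_I-v)\ge0\quad(k\in\mathcal C_I),\qquad\int_Iv\,v_I=\|v_I\|_I^2. \tag{5}$$

**Theorem 1** (Exact harm factor of a landing). *For such a descent,*
$$H=\sup_{I\subset[0,T]}\frac{\|v\|_I}{\|v_I\|_I}. \tag{6}$$
*In particular, $H=1$ if and only if $v$ is concave.*

*Proof.* We regard functions of altitude as functions of time, so that $K_1=\{g:|\dot g|\le v\}$. For $r=f-h$ put $\sigma(t)=\int_t^Tr$. Since $\int rg=\sigma(0)g(0)+\int\sigma\dot g$, condition (2) with $L=1$ is equivalent to
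$$\sigma(0)=0,\qquad\dot h=v\operatorname{sign}\sigma\ \text{ a.e. on }\{\sigma\ne0\}. \tag{7}$$
Let $H_0\ge1$ denote the right side of (6). We use the formula for $H$ in Lemma 1.

**1. Upper bound.** Let $f$ be Lipschitz and $h=\Pi_1f$. The derivative of an absolutely continuous function vanishes a.e. on each level set. Applying this twice gives $\dot r=0$, and hence $\dot h=\dot f$, a.e. on $\{\sigma=0\}$.

Let $I$ be a component of $\{\sigma>0\}$, so that $\dot h=v$ on $I$. Lemma 2, with Lebesgue measure and $k=v_I$, gives
$$\int_Iv_I\dot f\ge\int_Iv_Iv=\|v_I\|_I^2 .$$
Hence $\|\dot f\|_I\ge\|v_I\|_I$, and $\|\dot h\|_I=\|v\|_I\le H_0\|\dot f\|_I$. Components of $\{\sigma<0\}$ are symmetric. Summing squares gives $H\le H_0$.

**2. Lower bound.** Fix $I=(a,b)$. Define $f$ by $f(0)=0$, $\dot f=v_I$ on $I$, and $\dot f=0$ elsewhere. Let $x$ be the primitive of $v$ for which $r_0=f-x$ has mean zero on $I$. By (4) and (5),
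$$\sigma_0(t):=\int_t^br_0\ge0\qquad(t\in I).$$
Since $\sigma_0$ vanishes at both ends, $r_0(a)\le0\le r_0(b)$.

For $c\in[r_0(a),r_0(b)]$, let $h_c$ be $x+c$ clipped to $[f(a),f(b)]$. No clipping occurs on $I$. The residual $r_c=f-h_c$ is nonpositive before $a$, equals $r_0-c$ on $I$, and is nonnegative after $b$.

For $c=r_0(a)$ the residual vanishes before $a$, so $\int_0^Tr_c\ge0$. For $c=r_0(b)$ it vanishes after $b$, so $\int_0^Tr_c\le0$. By continuity we may choose $c$ with $\int_0^Tr_c=0$.

Then $\sigma(t)=\int_t^Tr_c=-\int_0^tr_c$ is nonnegative outside $I$. On $I$,
$$\sigma(t)=\sigma_0(t)-c(b-t)+\int_b^Tr_c=\sigma_0(t)+c(t-a)-\int_0^ar_c .$$
The first expression is nonnegative if $c\le0$, and the second if $c\ge0$. Clipping occurs only on an initial and a final time interval. There $r_c=0$, and hence $\sigma=0$. So (7) holds and $h_c=\Pi_1f$. Moreover,
$$\|\dot h_c\|_{[0,T]}\ge\|v\|_I,\qquad\|\dot f\|_{[0,T]}=\|v_I\|_I .$$

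This $f$ need not be Lipschitz in altitude. Define $f_j$ in the same way with $\min(v_I,jv)$ in place of $v_I$. Then $f_j$ is $j$-Lipschitz, $\|f_j\|_D\le\|f\|_D$, and $f_j\to f$ in $L^2$. Thus $\Pi_1f_j\to h_c$ in $L^2$, and weak lower semicontinuity gives $\liminf\|\Pi_1f_j\|_D\ge\|h_c\|_D$. Hence $H\ge H_0$.

Finally, $H_0=1$ means that $v=v_I$ for every $I$, which is concavity of $v$. ∎

**Corollary 1.** *Let $R$ be the supremum, over time intervals, of the RMS speed divided by the mean speed. Then $R/\sqrt3\le H\le R$.*

*Proof.* We have $\|v_I\|_I=\sup_{0\ne k\in\mathcal C_I}\int_Ivk/\|k\|_I$. Taking $k=1$ gives the upper bound. Every $k\in\mathcal C_I$ dominates tents of height arbitrarily close to $\sup k$, so $\|k\|_I^2\ge|I|(\sup k)^2/3$. This gives the lower bound. ∎

### B. Isotropic Flights in Any Dimension

Call a flight *isotropic* if $\mu$ has a density $p$ carried by an open convex set $\Omega\subset\mathbb R^d$ and, at a uniformly random time,
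$$\mathbb E[\dot z^\star\dot z^{\star\top}\mid z^\star]=v_0^2\,\mathrm{Id}$$
for a constant $v_0$. Rademacher's theorem and the chain rule then give
$$\langle g_1,g_2\rangle_D=v_0^2\int\nabla g_1\cdot\nabla g_2\,d\mu .$$

Every positive density on $\mathbb R^d$ with a finite second moment and Lipschitz $\nabla\log p$ arises in this way. Take position as the input and let $\ddot q^\star=\nabla\log p(q^\star)$, with $q^\star(0)\sim p$ and an independent standard Gaussian $\dot q^\star(0)$. This law is stationary by Liouville's theorem.

**Theorem 2** (Dimension-free bound). *For isotropic flights the following hold.*

*(i) If $p$ is smooth and positive on $\Omega$, then $H=1$ if and only if $\log p$ is concave.*

*(ii) If $\exp(-V)\le p\le\kappa\exp(-V)$ on $\Omega$ for a smooth convex $V$, then $H\le2\kappa^{3/4}$.*

*(iii) For every $d\ge1$ and $\kappa\ge8$, some flight satisfying the hypothesis of (ii) has*
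$$H\ge\frac{\kappa^{3/4}}{4(20+\log\kappa)}.$$

The proof uses Klartag's needle decomposition [12, Theorems 1.4 and 1.5], in the following Euclidean form. Let $d\ge2$, and let $m=\exp(-V)dx$ on $\Omega$ with $V$ smooth and convex. Let $\psi$ satisfy $\int(1+|x|)|\psi|\,dm<\infty$ and $\int\psi\,dm=0$. Let $h$ maximize $\int\psi h\,dm$ over 1-Lipschitz functions. Then there is a measurable set $S\subset\Omega$, partitioned into open, possibly unbounded segments $I$, with these properties:

- **(N1)** Points $x,y\in S$ lie on the same segment exactly when $|h(x)-h(y)|=|x-y|$. Thus $h$ is an arclength coordinate on each segment.
- **(N2)** There is a measure $\nu$ on the set of segments with $m|_S=\int m_I\,d\nu(I)$. For a.e. $I$, the measure $m_I$ has a smooth positive log-concave density on $I$. The union of a $\nu$-measurable family of segments is measurable.
- **(N3)** We have $\psi=0$ a.e. outside $S$, and $\int\psi\,dm_I=0$ for a.e. $I$.

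*Proof of Theorem 2.* Appending independent standard Gaussian coordinates to $\mu$ does not change the projection of a function of the original coordinates. Indeed, averaging $g$ over the new coordinates preserves both $K_L$ and the left side of (2). So we may assume $d\ge2$ in the upper bounds and $d=1$ in (iii).

**1. Reduction to segments.** Write $\mu=\rho m$ with $1\le\rho\le\kappa$. Let $f$ be Lipschitz, $h=\Pi_1f$ and $r=f-h$. By (2) and Assumption 1, the decomposition applies to $\psi=r\rho$ and $h$. Put $\lambda_I=\rho m_I$. We claim that, for a.e. $I$,
$$\int_{h>t}r\,d\lambda_I\ge0\qquad\text{for all }t. \tag{8}$$

By Kantorovich–Rubinstein duality [13, Theorem 5.10], there is a coupling $\gamma$ of $r_+\mu$ and $r_-\mu$ concentrated on $\{h(x)-h(y)=|x-y|\}$. By (N1) and (N3), $\gamma$-a.e. pair lies on one segment and has $h(x)\ge h(y)$. Let $A$ be the union of a measurable family of segments, and put $A_t=A\cap\{h>t\}$. Then
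$$\int_{A_t}r\,d\mu=\int\big(\mathbf 1_{A_t}(x)-\mathbf 1_{A_t}(y)\big)\,d\gamma\ge0 .$$
As the family is arbitrary, (8) holds for a.e. $I$ and all rational $t$. Continuity extends it to all $t$.

Outside $S$ we have $r=0$ a.e., so $\nabla h=\nabla f$ a.e. there. On $S$ we have $|\nabla h|\le1$. Let $f'$ denote the derivative along $I$, so that $|f'|\le|\nabla f|$ and $r'=f'-1$. By (N2) and Lemma 1, a bound $H\le H_0$ with $H_0\ge1$ follows once we show
$$\lambda_I(I)\le H_0^2\int_If'^2\,d\lambda_I\qquad\text{for a.e. }I. \tag{9}$$

**2. One segment.** Normalize $m_I$ to a probability measure. Denote its density by $m(x)$, its distribution function by $P_0$, and put $b=\sup m$. Let $\lambda=\rho m\,dx$ have mass $M$ and distribution function $P$.

The profile $m\circ P_0^{-1}$ is concave, as in [14], because its derivative is $(\log m)'\circ P_0^{-1}$. Consequently,
$$m\ge b\min(P_0,1-P_0). \tag{10}$$

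If $\rho\equiv1$, then $k=m$ is admissible. Lemma 2 and (8) give $\int f'\,dm\ge1$, so (9) holds with $H_0=1$. This proves sufficiency in (i).

In general, take the admissible function $k=\min(P,M-P)$ and put $J=\int k\,dx$. By (10), $k\le\kappa m/b$, so $J$ is finite. Lemma 2 and the Cauchy–Schwarz inequality give
$$J^2\le\Big(\int kf'\,dx\Big)^2\le\int\frac{k^2}{\rho m}\,dx\int f'^2\,d\lambda\le\frac{\kappa J}b\int f'^2\,d\lambda. \tag{11}$$

We bound $J$ from below in two ways. Since $k\ge\min(P_0,1-P_0)$ and $dP_0\le b\,dx$, we have $J\ge1/(4b)$. Since $dP\le\kappa b\,dx$, we have $J\ge M^2/(4\kappa b)$. The geometric mean of these bounds is $J\ge M/(4b\sqrt\kappa)$. Then (11) yields
$$\int f'^2d\lambda\ge\frac{M}{4\kappa^{3/2}},$$
which proves (ii).

**3. Necessity in (i).** Put $U=-\log p$. Suppose that $\partial_\theta^2U<0$ on an open set, for some unit vector $\theta$. Choose a smooth nonzero $\phi\ge0$ compactly supported in that set, and put
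$$h(z)=\theta\cdot z,\qquad r=-\partial_\theta(\phi p)/p .$$
Integration by parts gives $\int rg\,d\mu=\int\phi\,\partial_\theta g\,d\mu$. Hence (2) holds with $L=1$. On the other hand,
$$v_0^{-2}\langle h,r\rangle_D=\int\partial_\theta r\,d\mu=\int r\,\partial_\theta U\,d\mu=\int\phi\,\partial_\theta^2U\,d\mu<0 .$$
Lemma 1 gives $H>1$.

**4. Sharpness.** Put $\ell=\log\kappa$, $\delta=\kappa^{-1/2}$ and $a=\ell+20$. Let $m(x)=1/(2\cosh x)$. This function is log-concave and lies between $\tfrac12\mathrm e^{-|x|}$ and $\mathrm e^{-|x|}$.

Choose a smooth even $\rho$ with values in $[1,\kappa]$ such that

- $\rho=\kappa$ for $|x|\le\delta$ and for $|x|\ge\ell+1$;
- $\rho=1$ for $2\delta\le|x|\le\ell$.

Let $p\propto\rho m$. Then $(\log p)'$ is Lipschitz, so $p$ is the density of an isotropic flight.

Let $f$ be odd and continuous, zero on $[0,\ell-1]$, affine on $[\ell-1,\ell]$, and equal to $a$ beyond $\ell$. Let $h$ be $x$ clipped to $[-a,a]$. The function $\sigma(t)=\int_t^\infty(f-h)\rho m\,dx$ is even, vanishes for $t\ge a$, and is nonnegative on $[\ell,a]$. For $0\le t\le\ell$,
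$$\sigma(t)\ge\frac\kappa2\int_{\ell+1}^a(a-x)\mathrm e^{-x}dx-\int_0^\ell x\rho\,\mathrm e^{-x}dx\ge\frac9{\mathrm e}-(1+2\kappa\delta^2)=\frac9{\mathrm e}-3>0 .$$
For $g\in K_1$ we obtain $\int(f-h)g\rho m=\int\sigma g'\le\int\sigma=\int\sigma h'$. Thus $h=\Pi_1f$. Finally,
$$\int h'^2\rho m\ge\frac{\sqrt\kappa}{\mathrm e},\qquad\int f'^2\rho m\le\frac{2\mathrm e\,a^2}\kappa .$$
Lemma 1 and $\sqrt2\,\mathrm e<4$ give (iii). ∎

*Remark 2.* Suppose only that $v_1^2\,\mathrm{Id}\preceq\mathbb E[\dot z^\star\dot z^{\star\top}\mid z^\star]\preceq v_2^2\,\mathrm{Id}$. Comparing seminorms shows that the upper bounds of Theorem 2 hold with an extra factor $v_2/v_1$.

### C. Gaussian Flights and Input Normalization

The next result allows velocity inputs and arbitrary correlations in time.

**Theorem 3** (Whitening). *Let $C$ be a positive definite matrix.*

*(i) If $C$ is a multiple of the identity, then $H=1$ for every Gaussian process $z^\star$ that satisfies Assumption 1 and has $z^\star(t)\sim N(0,C)$ for all $t$.*

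*(ii) Otherwise, $H$ is unbounded over stationary Gaussian flights with position inputs and this marginal law.*

*Proof.* (i) Write $z_t=z^\star(t)$, and let $(h,r)$ be a projection pair with bound $L$. Given $z_t=x$, the vector $z_{t'}$ is Gaussian with mean $Ax$ and a covariance independent of $x$. Because $C$ is scalar, $\|A\|\le1$. Hence $g(x)=\mathbb E[h(z_{t'})\mid z_t=x]$ belongs to $K_L$, and (2) gives
$$\mathbb E\big[r(z_t)\,(h(z_t)-h(z_{t'}))\big]\ge0 .$$
Exchange $t$ and $t'$ and add, to obtain
$$\mathbb E\big[(r(z_{t'})-r(z_t))(h(z_{t'})-h(z_t))\big]\ge0 .$$
Set $t'=t+\tau$, divide by $\tau^2$, and integrate over $t\in[0,T-\tau]$. The difference quotients converge in $L^2$ as $\tau\to0$. So $\langle h,r\rangle_D\ge0$, and Lemma 1 applies.

(ii) Choose a nonzero vector $a$ that is not an eigenvector of $C$. Then $\theta=(C+\mathrm{Id})^{-1}Ca$ is not parallel to $a$, and $C(a-\theta)=\theta$. Put $f=a\cdot z$, $h=\theta\cdot z$ and $L=|\theta|$. For $g\in K_L$, Gaussian integration by parts gives
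$$\int(f-h)g\,d\mu=\theta\cdot\int\nabla g\,d\mu\le|\theta|^2,$$
with equality for $g=h$. Thus $h=\Pi_Lf$.

Take an orthonormal basis $(b_i)$ with $b_1$ parallel to $C^{1/2}a$. With independent standard Gaussians $\xi_i,\eta_i$, let
$$z^\star(t)=C^{1/2}\sum_ib_i\,(\xi_i\cos w_it+\eta_i\sin w_it),$$
where $w_1=\varepsilon$ and $w_i=1$ for $i>1$. Then $\|f\|_D=\varepsilon|C^{1/2}a|$. However, $\|h\|_D$ is at least the length of the component of $C^{1/2}\theta$ orthogonal to $b_1$, which is a positive constant. Let $\varepsilon\to0$ and use Lemma 1. ∎

*Remark 3.* The z-score scaling used in [1] equalizes variances but does not remove correlations. It suffices for the position and velocity of one stationary Gaussian axis, since these are uncorrelated. With correlated inputs, the constraint can move part of a slowly varying disturbance onto a fast feature. The observer must then cancel the motion that the prior has introduced.

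*Remark 4.* Suppose the disturbance changes from $f$ to a Lipschitz $f_1$, with $\|f_1\|_D>0$, after training. The proof of Proposition 1 gives the limiting ratio $\|f_1-\Pi_{L_N}f\|_D/\|f_1\|_D$. By Lemma 1 this is at most $1+H\|f\|_D/\|f_1\|_D$, for every $L_N$.

## V. EXAMPLES

The following are consequences of Theorem 1 and Corollary 1. They are not experimental measurements.

### A. Standard Descent Profiles

Trapezoidal speed profiles and the cubic rest-to-rest descent have concave speed, so $H=1$. The minimum-jerk descent has $v\propto t^2(T-t)^2$, which is not concave, so $H>1$.

### B. Exponential Flare and Near-Hover

Let $q^\star=\mathrm e^{-t/\tau}$ be logged for $N=T/\tau$ time constants. Then $R^2=(N/2)\coth(N/2)$, and so
$$\sqrt{N/6}\le H\le\sqrt{(N/2)\coth(N/2)} .$$
Logging for longer therefore makes the worst case arbitrarily bad.

More generally, suppose a fraction $\alpha$ of the descent occurs within a fraction $\varepsilon$ of the logged time. The Cauchy–Schwarz inequality gives $R\ge\alpha/\sqrt\varepsilon$, and hence $H\ge\alpha/\sqrt{3\varepsilon}$.

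### C. An Explicit Harmful Prior

Assume $\min v>0$, and let $\bar v$ be the mean speed. Let $f$ at each altitude equal the time at which the reference reaches it. For the flare this is $f=-\tau\log q$, which steepens toward the ground. Take $L_N=1/(2\bar v)$.

Every tent $k$ of height one satisfies $\int k=T/2\ge L_N\int kv$. By (4) and the rescaled condition (7), the projection $h=\Pi_{L_N}f$ has $\dot h=L_Nv$, so it is affine in altitude. The ratio (3) is then
$$\Big\|1-\frac v{2\bar v}\Big\|=\frac{\|v\|}{2\bar v}.$$
This optimally trained prior is worse than no prior whenever the RMS speed exceeds twice the mean speed.

## VI. CONCLUSION

Even with exact measurements, ideal training and no distribution shift, a Lipschitz-bounded prior can make Neural-ESO track arbitrarily worse than the ESO that taught it. In the high-bandwidth limit, whether this can happen is determined by the reference and the input scaling. We obtained the exact worst-case factor for altitude-based landings, a dimension-free bound with optimal exponent for isotropic flights, and a whitening criterion for Gaussian flights. Sharp constants at fixed bandwidth, the delayed control input, and the smaller function class produced by spectral normalization are not covered here.
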